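# A sharp distribution-free extinction threshold for the mean-field $SI^*V^*$ model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much protection the vigilant class of the $SI^*V^*$ model guarantees when the holding-time distributions are unknown. We consider the mean-field model and assume that every state leads back to the susceptible state. Suppose that each node is susceptible with probability $s$ at the disease-free equilibrium. We show that this equilibrium is globally asymptotically stable, on any graph and with any number of states, whenever the reproduction number satisfies
$$R_0<R_c(s):=\inf_{\Lambda>0}\Big(s\Lambda+\frac{\Lambda}{e^\Lambda-1}\Big).$$
A spectral version covers heterogeneous nodes. The bound cannot be raised for any $s$, already for identical nodes on graphs of constant in-degree. It equals one exactly when $s\ge1/2$, and it is asymptotic to $s\log(1/s)$ as $s\to0$. Thus local stability guarantees eradication for all phase-type holding times if and only if at most half of the population is vigilant at equilibrium. The proof rests on a universal constraint on the level of susceptibility at which infections occur.

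## I. Introduction

The $SI^*V^*$ model of Nowzari, Ogura, Preciado and Pappas [1] describes a spreading process on a network with one susceptible state and arbitrarily many infected and vigilant states. The extra states produce phase-type holding times, which can approximate any distribution. In applications these distributions are poorly known. One is more likely to know the total transmission caused by an infection and the fraction of the population that is protected in the absence of disease.

These two quantities determine whether a small outbreak grows. Here we ask what they guarantee about an outbreak of any size. The difficulty is that people who were infected together may become susceptible again together. For a short time, the population is then less protected than it would have been without the disease. We compute the worst case of this effect exactly.

### Literature review

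Section IV of [1] contains two stability conditions. The first is global but ignores the vigilant class. The second accounts for vigilance but is local, and the authors conjecture that it is also global. For the G-SEIV model, which has one vigilant state, an exact global condition is known [2]. With one vigilant state, susceptibility is asymptotically bounded by its disease-free value, so comparison with the linearization applies. This bound fails when there are several vigilant states.

Related obstacles appear in recent work. The general global stability theorem of Earn and McCluskey [3] assumes that individuals are infected at most once. In a vaccination model with reinfection, Arino and van den Driessche [4] note that susceptibility can overshoot its disease-free value. They prove global stability when the vaccine-free reproduction number is below one. For recurrent vaccination with general waning, Foutel-Rodier, Charpentier and Guérin [5] obtain a criterion for the existence of an endemic equilibrium. We are not aware of an earlier global condition for the $SI^*V^*$ model that uses the vigilant fraction optimally.

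The effect of a time-varying rate on the throughput of a compartmental system has been studied as the gain of entrainment. For example, Katriel [6] shows that constant inflow is optimal in a scalar bottleneck model. Our main inequality bounds a throughput of this kind uniformly over all holding times. Our extremal examples use the known tendency of a nearly fixed immune period to produce repeated outbreaks [7], [8].

### Statement of contributions

All results concern the mean-field equations, under the assumption that every state leads back to the susceptible state.

First, we prove an inequality for one node that starts at its disease-free equilibrium and is exposed to an arbitrary force of infection. Its expected number of infections is at most $g(s)=s/R_c(s)$ times the integral of that force.

Second, we deduce a global stability condition for heterogeneous networks. It is the local condition with each susceptible fraction $s_i$ replaced by $g(s_i)$. In particular, the conjecture of [1] is true whenever all $s_i\ge1/2$.

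Third, we show that $R_c(s)$ is optimal for every preventive vigilance mechanism shared by all nodes, on every graph of constant positive in-degree. It follows that the classical herd immunity threshold guarantees eradication for all phase-type holding times exactly when the reproduction number without vigilance is at most two.

### Organization

Section II collects preliminary facts and Section III describes the model. Section IV proves the stability condition and Section V proves that it is sharp. Section VI evaluates the resulting thresholds, and Section VII concludes.

## II. Preliminaries

We write $x_+=\max(x,0)$, $\mathbf 1_Z$ for the indicator of $Z$, $*$ for convolution, and $\rho$ for the spectral radius. Inequalities between vectors or matrices are entrywise. A matrix is *Metzler* if its off-diagonal entries are nonnegative.

**Lemma II.1 (Nonnegative matrices [9], [10]).**

1. If $0\le M'\le M$, then $\rho(M')\le\rho(M)$. If $M\ge0$ and $\rho(M)<1$, then $(I-M)^{-1}\ge0$.
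2. Let $M\ge0$, and let $-A$ be Metzler and Hurwitz. Then $A^{-1}\ge0$, and the largest real part of an eigenvalue of $M-A$ has the sign of $\rho(MA^{-1})-1$.

**Lemma II.2 (Bathtub principle, cf. [11]).** *Let $\mu$ be a finite measure, $\phi$ a bounded measurable function, and $K>0$ a number not exceeding the mass of $\mu$. Then*
$$\max_\nu\int\phi\,d\nu=\min_{\ell\in\mathbb R}\Big(K\ell+\int(\phi-\ell)_+\,d\mu\Big),$$
*where the maximum is over measures $0\le\nu\le\mu$ of mass $K$.*

*Proof.* The inequality $\le$ follows from $\phi\le\ell+(\phi-\ell)_+$. For equality, choose $\ell$ with $\mu\{\phi>\ell\}\le K\le\mu\{\phi\ge\ell\}$. Take $\nu=\mu$ on $\{\phi>\ell\}$ and put the remaining mass on $\{\phi=\ell\}$. ∎

For $0<s\le1$ and $0\le a\le1$, define
$$R_c(s)=\inf_{\Lambda>0}\Big(s\Lambda+\frac{\Lambda}{e^\Lambda-1}\Big),\qquad g(s)=\frac{s}{R_c(s)},$$
$$u_-(a)=s-sa,\qquad u_+(a)=s+(1-s)a .$$

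**Lemma II.3 (The threshold function).** *We have*
$$\frac1{g(s)}=\inf_{0<a<1}\frac1a\log\frac{u_+(a)}{u_-(a)}.\tag{1}$$
*If $s\ge1/2$, then $R_c(s)=1$. If $s<1/2$, then $2s\le R_c(s)<1$. As $s\to0$, $R_c(s)\sim s\log(1/s)$.*

*Proof.* The substitution $\Lambda=\log(u_+/u_-)$ gives $s/a=s+1/(e^\Lambda-1)$, which proves (1). Next,
$$s\Lambda+\frac{\Lambda}{e^\Lambda-1}=\Big(s-\frac12\Big)\Lambda+\frac\Lambda2\coth\frac\Lambda2 .$$
The last term is $1+O(\Lambda^2)$ and is at least $\max(1,\Lambda/2)$. For $s<1/2$, this maximum is at least $2s+(1-2s)\Lambda/2$. These facts give both statements about the value of $R_c$.

Finally, put $\ell=\log(1/s)$. In the definition of $R_c$, the first term is at least $s\ell$ when $\Lambda\ge\ell$, and the second is at least $s\ell$ when $\Lambda\le\ell$. The choice $\Lambda=\ell+2\log\ell$ gives the matching upper bound. ∎

## III. Model description

We use the mean-field model of [1] on a directed graph with $N$ nodes. Each node has states $S,I^1,\dots,I^m,V^1,\dots,V^n$. Its *internal* transitions are
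$$I^k\to I^{k'},\qquad I^k\to V^\ell,\qquad V^\ell\to V^{\ell'},\qquad V^\ell\to S,\qquad S\to V^\ell .$$
Their rates are arbitrary nonnegative constants, and $G_i$ denotes the generator they define at node $i$. The probability vector $z_i=(S_i,I_i^1,\dots,V_i^n)^\top$ satisfies
$$\dot z_i=G_i^\top z_i+\lambda_iS_i\,(e_{I^1}-e_S),\tag{2}$$
$$\lambda_i=\sum_{j=1}^N\sum_{k=1}^m\beta_{ij}^kI_j^k .\tag{3}$$
Here $e_{I^1}$ and $e_S$ are coordinate vectors, and $\beta_{ij}^k\ge0$ vanishes unless $j$ is an in-neighbor of $i$. We call $\lambda_i$ the *force of infection* and $f_i=\lambda_iS_i$ the *incidence*.

**Standing assumption.** At every node, $S$ can be reached from every state by internal transitions.

Let $\theta_i$ be the total rate from $S$ into the vigilant class, and let $X_i$ be the time needed to return to $S$ after such a transition. Let $T_i$ be the time needed to reach $S$ from $I^1$. Thus $T_i$ includes latency, infectiousness and any subsequent immunity. Put
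$$r_i(u)=\theta_i\,\mathbb P(X_i>u)\quad(u\ge0),\qquad \kappa_i=\int_0^\infty r_i,\qquad s_i=\frac1{1+\kappa_i},$$
with $r_i=0$ if $\theta_i=0$. The generator $G_i$ has a unique stationary distribution $\pi_i$, and its $S$-component is $s_i$. The *disease-free equilibrium* is $z_i=\pi_i$ for all $i$.

The vector $\mathbf x_i=(I_i^1,\dots,I_i^m)^\top$ satisfies
$$\dot{\mathbf x}_i=-A_i\mathbf x_i+f_ie_1,\tag{4}$$
where $-A_i$ is Metzler and Hurwitz. The $k$th entry of $\sigma_i=A_i^{-1}e_1$ is the mean time spent in $I^k$ per infection. Define
$$B_{ij}=\sum_k\beta_{ij}^k\sigma_j^k,\qquad R_0=\rho\big(\operatorname{diag}(s_1,\dots,s_N)\,B\big).$$

After $S_i$ is eliminated, the Jacobian at the disease-free equilibrium is block triangular. Its vigilant block is Hurwitz by the standing assumption. By Lemma II.1, the equilibrium is therefore locally asymptotically stable if $R_0<1$ and unstable if $R_0>1$. In this notation, the global condition of [1] is $\rho(B)<1$, and its conjecture is that $R_0<1$ suffices.

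## IV. Stability analysis

We first study one node and drop its index. In place of (3), let $\lambda\ge0$ be any bounded measurable function that vanishes outside $[0,\tau]$. The node is at its disease-free equilibrium for $t\le0$. Write
$$F(t)=\int_{-\infty}^tf,\qquad |f|=F(\infty).$$

Classifying the probability outside $S$ by the time and type of the last departure from $S$ gives
$$S(t)+(r*S)(t)+\int_0^\infty\mathbb P(T>u)f(t-u)\,du=1.\tag{5}$$
The last integral equals $F(t)-\mathbb EF(t-T)$.

Let $p(t)$ be the probability that the chain with generator $G$, started in $S$, is in $S$ at time $t$. Set $p(t)=0$ for $t<0$. Then $p+r*p=1$ on $[0,\infty)$, and $p(t)\to s$. The function $y=p*f$ is bounded, vanishes for $t\le0$, tends to $s|f|$, and satisfies $y+r*y=F$.

For bounded continuous $\phi$ we have $(r*\phi)(t)=\theta\,\mathbb E\int_{t-X}^t\phi$. Hence $y$ is Lipschitz, and almost everywhere
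$$\dot y(t)=f(t)+\theta\,\mathbb E\big[y(t-X)-y(t)\big].\tag{6}$$
By (5), $S-s$ solves the Volterra equation $x+r*x=\mathbb EF(\cdot-T)-F$. Uniqueness for this equation gives
$$S(t)-s=\mathbb E\,y(t-T)-y(t)=-(h*f)(t),\tag{7}$$
where $h=p-\mathbb E\,p(\cdot-T)$.

Although $S$ may come close to one, the next result shows that a definite share of the infections must occur when it is small.

**Lemma IV.1 (Susceptibility at infection times).** *For every $q\in[s,1]$,*
$$\int f\,\mathbf 1_{S\le q}\,dt\ \ge\ q\,|f|.$$

*Proof.* Let $\mu=\delta_0+r(u)\,du$ on $[0,\infty)$. This measure has mass $1/s$. Put $K=q/s\ge1$, and call a measure $\nu$ *admissible* if $0\le\nu\le\mu$ and $\nu$ has mass $K$. Define
$$\Pi(t)=\max_{\nu\text{ admissible}}\int y(t-u)\,\nu(du).$$
This function is Lipschitz, vanishes for $t\le0$, and tends to $Ks|f|=q|f|$. Call $t$ a *record* if $\Pi(t)>\Pi(t')$ for all $t'<t$.

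*Step 1: $\dot\Pi\le f$ almost everywhere.* For $\ell\in\mathbb R$, put $\phi(v)=(v-\ell)_+$ and $H_\ell=\phi(y)+r*\phi(y)$. By (6), almost everywhere,
$$\dot H_\ell(t)=\mathbf 1_{y(t)>\ell}f(t)-\theta\,\mathbb E\Big[\phi(y(t-X))-\phi(y(t))-\mathbf 1_{y(t)>\ell}\big(y(t-X)-y(t)\big)\Big].$$
The bracket is nonnegative by convexity, as in the relative entropy method for renewal equations [12]. So every $H_\ell-F$ is nonincreasing. By Lemma II.2, $\Pi-F=\min_\ell(K\ell+H_\ell-F)$ is also nonincreasing.

*Step 2: at a record $t$, some maximizer has $\nu\{0\}=1$.* Write admissible measures as $w_0\delta_0+w(u)\,du$. The pairs $(w_0,w)$ form a weakly compact subset of $\mathbb R\times L^1$, so we may choose a maximizer with the largest $w_0$.

Suppose that $w_0<1$. Since $\int w=K-w_0\ge1-w_0$, there is a finite $u_1$ with $\int_0^{u_1}w=(1-w_0)/2$. Let $u_0$ maximize $y(t-u)$ over $[0,u_1]$.

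If $u_0=0$, move the mass of $(0,u_1]$ to the atom. This gives a maximizer with a larger atom, which is impossible.

If $u_0>0$, consider
$$\nu'=\Big(w_0+\int_0^{u_0}w\Big)\delta_0+w(u_0+u)\,du .$$
Its atom is at most one and $r$ is nonincreasing, so $\nu'$ is admissible. By the choice of $u_0$,
$$\Pi(t-u_0)\ge\int y(t-u_0-u)\,\nu'(du)\ge\Pi(t).$$
This contradicts the definition of a record.

*Step 3: $S(t)\le q$ at a record.* Let $\nu$ be the maximizer from Step 2. By (7),
$$\int\big(S(t-u)-s\big)\,\nu(du)\le\mathbb E\,\Pi(t-T)-\Pi(t)\le0.$$
Since $S\ge0$ and $\nu\{0\}=1$, we obtain $S(t)\le Ks=q$.

*Step 4.* Every level in $(0,q|f|)$ is first reached by $\Pi$ at a record. All records lie in the closed set
$$E=\{t:\ S(t)\le q,\ \Pi(t)=\max_{t'\le t}\Pi(t')\},$$
and $0\le\dot\Pi\le f$ almost everywhere on $E$. Since $\Pi$ is Lipschitz, the Lebesgue measure of $\Pi(E)$ is at most $\int_E|\dot\Pi|$. Hence $q|f|\le\int_Ef$. ∎

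Lemma IV.1 says nothing about levels below $s$. We reach them by applying it to a second copy of the node, driven in reversed time. Assume that $|f|>0$, and define the distribution function
$$\Phi(u)=\frac1{|f|}\int f\,\mathbf 1_{S\le u}\,dt .$$

**Lemma IV.2 (Two-level inequality).** *Let $0\le u<s<v$, and suppose that $q=(s-u)/(v-u)$ satisfies $q\ge s$. Then*
$$q\,\Phi(v)+(1-q)\,\Phi(u)\ge s.$$

*Proof.* On $[0,\tau]$, put
$$\varphi(t)=q\,\mathbf 1_{S(t)\le v}+(1-q)\,\mathbf 1_{S(t)\le u}.$$
Fix $M>0$. Start a second copy of the node at equilibrium, and drive it on $[0,\tau]$ by the feedback
$$\tilde\lambda(t)=M\big(\tilde S(t)-\varphi(\tau-t)\big)_+ .$$
Set $\tilde\lambda=0$ at other times. The resulting equation is measurable in time, Lipschitz on the probability simplex, and preserves that simplex. It therefore has a solution, to which Lemma IV.1 applies.

Write $S^\dagger(t)=\tilde S(\tau-t)$ and $f^\dagger(t)=\tilde f(\tau-t)$. By (7),
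$$\int_0^\tau f\,(S^\dagger-s)\,dt=-(f*h*\tilde f)(\tau)=\int_0^\tau f^\dagger\,(S-s)\,dt.\tag{8}$$
Where $f^\dagger>0$ we have $\varphi<S^\dagger\le1$, so $S>u$. If in addition $S^\dagger\le q$, then $\varphi=0$, so $S>v$. The right side of (8) is therefore at least
$$(u-s)|\tilde f|+(v-u)\int\tilde f\,\mathbf 1_{\tilde S\le q}\,dt\ \ge\ \big(u-s+(v-u)q\big)|\tilde f|=0.$$
It follows that
$$s|f|\le\int_0^\tau fS^\dagger\,dt\le\int_0^\tau f\varphi\,dt+\|f\|_{2}\,\|(S^\dagger-\varphi)_+\|_{2},$$
with norms in $L^2[0,\tau]$.

Now $f^\dagger\ge M(S^\dagger-\varphi)_+^2$. Equation (5) for the second copy at time $\tau$ gives $|\tilde f|\le1/\mathbb P(T>\tau)$. This bound is finite because $T$ includes an exponential stay in $I^1$. So the last norm tends to zero as $M\to\infty$, leaving $s|f|\le\int f\varphi$. ∎

**Theorem IV.3 (Infections per unit of exposure).** *Consider a node that starts at its disease-free equilibrium. For every bounded measurable $\lambda\ge0$ and every $\tau>0$,*
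$$\int_0^\tau\lambda S\,dt\le g(s)\int_0^\tau\lambda\,dt .$$

*Proof.* We may set $\lambda=0$ after time $\tau$ and assume that $|f|>0$ and $s<1$. For $u\ne s$, let
$$\alpha(u)=\frac{\Phi(u)-s}{u-s}.$$
If $0<a\le a'\le1$, the levels $u=u_-(a')$ and $v=u_+(a)$ satisfy the hypothesis of Lemma IV.2. Its conclusion reads $\alpha(u_-(a'))\le\alpha(u_+(a))$. Define
$$\zeta(a)=a\sup_{a\le a'\le1}\alpha(u_-(a')).$$
Then $\alpha(u_-(a))\le\zeta(a)/a\le\alpha(u_+(a))$. Equivalently,
$$\Phi(u_-(a))\ge s\big(1-\zeta(a)\big),\qquad \Phi(u_+(a))\ge s+(1-s)\zeta(a).\tag{9}$$
Since $\alpha(u_-(a'))\le1/a'$, we have $\zeta\le1$. The ratio $\zeta(a)/a$ is nonincreasing, and it is at least one because $\Phi(0)=0$.

Use $1/S=1+\int_S^1u^{-2}du$, split the resulting integral at $s$, and apply (9). This gives
$$\frac1{|f|}\int\lambda\,dt\ \ge\ 1+\int_0^1\frac{\Phi(u)}{u^2}\,du\ \ge\ \mathcal J[\zeta],$$
where
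$$\mathcal J[\zeta]=1+\int_0^1\left[\frac{1-\zeta(a)}{(1-a)^2}+\frac{(1-s)\big(s+(1-s)\zeta(a)\big)}{u_+(a)^2}\right]da .$$
The coefficient of $\zeta(a)$ in the integrand has the sign of $a_1-a$, where $a_1=(1-2s)/(2-2s)$.

If $s\ge1/2$, this coefficient is nonpositive. Hence $\mathcal J[\zeta]\ge\mathcal J[1]=1/s=1/g(s)$.

If $s<1/2$, put $c=a_1/\zeta(a_1)\in(0,1]$ and $\zeta_c(a)=\min(1,a/c)$. The properties of $\zeta$ give $\zeta\ge\zeta_c$ on $(0,a_1]$ and $\zeta\le\zeta_c$ on $[a_1,1]$. Hence $\mathcal J[\zeta]\ge\mathcal J[\zeta_c]$. For $\zeta_c$, the right sides of (9) are exactly the distribution function of the uniform law on $[u_-(c),u_+(c)]$. So $\mathcal J[\zeta_c]$ is the mean of $1/u$ under that law, and
$$\mathcal J[\zeta_c]=\frac1c\log\frac{u_+(c)}{u_-(c)}\ge\frac1{g(s)}$$
by (1), with the value $+\infty$ when $c=1$. ∎

We now return to the network.

**Theorem IV.4 (Global stability of the disease-free equilibrium).** *Under the standing assumption, suppose that*
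$$\rho\big(\operatorname{diag}(g(s_1),\dots,g(s_N))\,B\big)<1.$$
*Then the disease-free equilibrium of (2)–(3) is globally asymptotically stable. In particular, this holds in each of the following cases:*

1. *$R_0<1$ and $s_i\ge1/2$ for all $i$;*
2. *$s_i=s$ for all $i$ and $R_0<R_c(s)$.*

*Proof.* Let $\Gamma=\operatorname{diag}(g(s_1),\dots,g(s_N))$. Since $g(s_i)\ge s_i$, we have $R_0<1$, which gives local asymptotic stability.

Take any solution. Its forces of infection are bounded by a constant $\bar\lambda$. Let $\hat z_i$ solve (2) with the same function $\lambda_i$ and with $\hat z_i(0)=\pi_i$. Both $z_i$ and $\hat z_i$ are distributions of one time-inhomogeneous Markov chain.

From any state and at any time, this chain is in $S$ one time unit later with probability at least some constant $c_0>0$. Indeed, it can reach $S$ by internal transitions and then remain there, as its exit rate is at most $\theta_i+\bar\lambda$. Doeblin's argument gives
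$$\|z_i(t)-\hat z_i(t)\|_1\le2(1-c_0)^{\lfloor t\rfloor}.$$
Applying Theorem IV.3 to $\hat z_i$, we obtain
$$F_i(t):=\int_0^tf_i\le g(s_i)\int_0^t\lambda_i+C,$$
where $C$ denotes a constant independent of $t$.

Integrating (4) gives
$$\int_0^t\mathbf x_j=\sigma_jF_j(t)+A_j^{-1}\big(\mathbf x_j(0)-\mathbf x_j(t)\big),$$
so $\int_0^t\lambda_i\le\sum_jB_{ij}F_j(t)+C$. Thus the vector $\mathbf F=(F_i)$ satisfies $\mathbf F\le\Gamma B\,\mathbf F+C\mathbf 1$. By Lemma II.1 it is bounded, so each $f_i$ is integrable.

Finally, $e^{tG_i^\top}$ decays exponentially on vectors with zero sum. Variation of constants in (2) now gives $z_i(t)\to\pi_i$. The two special cases follow from Lemma II.3 and the definition of $g$. ∎

Since $g(s)\le\max(s,1/2)$, this condition contains the condition $\rho(B)<1$ of [1]. It is strictly weaker when every node has some preventive vigilance.

## V. Recurrent outbreaks below the local threshold

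Formula (1) suggests how the bound can be attained. Suppose that a brief outbreak infects a fraction $a$ of the population, and that this group stays out of $S$ until just before the next outbreak. Vigilance acts only on the remaining fraction $1-a$, so the susceptible level between outbreaks is $u_-(a)$. The return of the group raises it to $u_+(a)$. Bringing it down again takes an integrated force $\log(u_+/u_-)$. We now realize this cycle within the model.

**Theorem V.1 (Sharpness).** *Take any directed graph in which all nodes have the same in-degree $d\ge1$. Fix any transition rates among $S,V^1,\dots,V^n$, common to all nodes and satisfying the standing assumption, with $s<1/2$. Let $R_c(s)<R<1$.*

*Then one can add infected states, and one vigilant state entered only upon recovery, so that the resulting $SI^*V^*$ model satisfies the standing assumption, has $R_0=R$, and has a solution with*
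$$\limsup_{t\to\infty}I_i^1(t)>0\quad\text{for every }i.$$

*Proof.* **Constants.** Put $b=R/s$ and $\chi(u)=ue^{-bu}$. The function $\chi$ increases on $[0,1/b]$ and decreases afterwards. Since $b>1/g(s)$, formula (1) gives an $a\in(0,1)$ such that $u_\pm=u_\pm(a)$ satisfy $\chi(u_+)<\chi(u_-)$. As $u_-<s<1/b$, it follows that $u_+>1/b$. Note also that $u_+=1-\kappa u_-$.

Choose $\delta\in(0,u_-)$ so small that
$$u_+-3\delta>1/b,\qquad \chi(u_+-3\delta)+\delta<\chi(u_--\delta).\tag{10}$$
Put
$$c=\min\Big\{1-bu_-,\ \frac{b(u_+-3\delta)-1}{2}\Big\}\in(0,1),\qquad \eta=\frac{c\delta}5 .$$

**The model.** Let $L$ be a large integer, $\varepsilon=L^{-2}$ and $m=L^3$. We work with the given vigilance rates multiplied by $\varepsilon$. Multiplying all rates by $1/\varepsilon$ at the end restores them and changes neither $s$ nor $R_0$.

Add the path
$$I^1\to I^2\to\dots\to I^m\to V^{n+1}\to S.$$
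The first transition has rate $1$, and the other $m$ have rate $1/\varepsilon$. We call $I^2,\dots,I^m,V^{n+1}$ the *chain*. Its transit time $D$ has mean $L$ and variance $1/L$, so
$$\mathbb P(|D-L|\ge1)\le1/L.\tag{11}$$
On each edge, set $\beta_{ij}^k=\varepsilon/d$ for $k\ge2$ and $\beta_{ij}^1=\beta/d$, where $\beta=b-(m-1)\varepsilon^2=b-O(1/L)$. Every row of $B$ sums to $b$, so $R_0=R$.

Start every node with $I^1=\eta$ and $S=1-\eta$. All nodes then have the same trajectory. Write $Y=I^1$ and $V=V^1+\dots+V^n$. Let $Z$ be the mass in the chain and $\omega$ its outflow. Then
$$\dot Y=\lambda S-Y,\qquad \dot Z=Y-\omega,\qquad \dot S=-\lambda S+\omega-\dot V,\qquad \dot V=O(\varepsilon).$$
The chain starts empty and has inflow at most one, so each of its states has mass at most $\varepsilon$. Consequently,
$$\omega\le1,\qquad \beta Y+\varepsilon(Z-\varepsilon)_+\le\lambda\le bY+\varepsilon .$$

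Call $t_0$ an *onset* if
$$Y(t_0)=\eta,\qquad Z(t_0)\le\delta/2,\qquad V(t_0)\le\kappa u_-+\delta .$$
Time $0$ is an onset. Starting there, we construct successive onsets by induction. All asymptotic estimates refer to $L\to\infty$ and are uniform over the induction.

Let $t_0$ be the latest onset. On $[t_0,t_0+2L]$ the total variation of $V$ is $o(1)$, so
$$S+Y+Z\ge u_+-\delta-o(1).\tag{12}$$
Put $t_2=t_0+L-1$. With integrals over $[t_0,t_2]$, estimate (11) gives $\int\omega\le\delta/2+L^{-1}\int Y$, and the equation for $Z$ gives $\int Y\le1+\int\omega$. Hence
$$\int_{t_0}^{t_2}\omega\le\delta/2+o(1),\qquad \int_{t_0}^{t_2}Y\le2.\tag{13}$$

**Outbreak.** By (12), $S_0=S(t_0)\ge u_+-3\delta$, so $\dot Y(t_0)>0$. By (13), $Y$ first returns to $\eta$ at a time $t_1\le t_0+2/\eta$. There $\dot Y\le0$, so $S_1=S(t_1)\le1/\beta$.

Since $Y(t_1)=Y(t_0)$,
$$\int_{t_0}^{t_1}\lambda\ge\beta\int_{t_0}^{t_1}Y=\beta\int_{t_0}^{t_1}\lambda S\ge b(S_0-S_1)-o(1).$$
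Variation of constants for $S$, together with (13), gives
$$S_1\le S_0e^{-b(S_0-S_1)}+\delta/2+o(1).$$
Multiplying by $e^{-bS_1}$ and using (10), we obtain
$$\chi(S_1)\le\chi(S_0)+\delta<\chi(u_--\delta).$$
For large $L$ we have $\chi\ge\chi(u_--\delta)$ on $[u_--\delta,1/\beta]$. Therefore $S_1<u_--\delta$.

**Quiet period.** By (13), $S\le u_-$ throughout $[t_1,t_2]$. There $\dot Y\le-cY+\varepsilon$. It follows that
$$Y(t_2)=O(\varepsilon),\qquad \int_{t_1}^{t_2}Y\le\delta/5+o(1).$$

**Return.** Put $t_3=t_1+L+1$. The length of $[t_2,t_3]$ is bounded independently of $L$, and $\dot Y\le bY+\varepsilon$. So $Y=O(\varepsilon)$ on this interval.

Mass that is in the chain at $t_1$ has remaining transit time stochastically at most $D$. By (11),
$$Z(t_3)\le\frac1L+\int_{t_1}^{t_3}Y\le\delta/5+o(1).$$
Then (12) gives $S(t_3)\ge u_+-3\delta$.

We also need a lower bound on $Y(t_3)$. Since $\dot S\le2$, during $[t_2,t_3]$ the function $S$ spends time at least $(u_+-3\delta-u_-)/2$ in $[u_-,u_+-3\delta]$. At those times (12) gives $Z\ge2\delta-o(1)$, so $\lambda S\ge\varepsilon\delta u_-$. Thus
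$$Y(t_3)\ge e^{-(t_3-t_2)}\int_{t_2}^{t_3}\lambda S\ge c'\varepsilon$$
for a constant $c'>0$ independent of $L$.

**Growth.** Consider times in $[t_3,t_0+2L]$ up to which $Y\le\eta$ and $Z\le\delta/2$. By (12), $S\ge u_+-3\delta$, so $\dot Y\ge cY$. Hence $\int_{t_3}^tY\le\eta/c=\delta/5$, and
$$Z(t)\le2\delta/5+o(1)<\delta/2.$$
It follows that $Y$ reaches $\eta$ at a time $t_4\le t_3+O(\log L)$, with $Z(t_4)\le\delta/2$.

**Closing the induction.** It remains to bound $V(t_4)$. The interval $[0,t_4]$ is a union of the cycles constructed so far. Each has length at least $L$, and in each, $S\le u_-$ outside a set of length $O(\log L)$. Let $r$ and $\theta$ refer to the original vigilance rates. Since $V(0)=0$ and $r$ is nonincreasing,
$$\begin{aligned}V(t_4)&=\int_0^{t_4}\varepsilon\,r(\varepsilon u)\,S(t_4-u)\,du\\
&\le\kappa u_-+O(\log L)\sum_{k\ge0}\varepsilon\,r(\varepsilon kL)\\
&\le\kappa u_-+O(\log L)\Big(\varepsilon\theta+\frac\kappa L\Big).\end{aligned}$$
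For large $L$ this is at most $\kappa u_-+\delta$, so $t_4$ is an onset.

One fixed large $L$ therefore gives onsets tending to infinity, and $\limsup Y\ge\eta$. ∎

**Remark V.2 (No endemic equilibrium).** These examples show that the conjecture of [1] fails for every $s<1/2$, and an analysis of equilibria cannot detect the failure. At an equilibrium, the balance (5) gives $S_i\le s_i$, while (3) and (4) give $\lambda=Bf$. Hence $f\le\operatorname{diag}(s_i)Bf$, which forces $f=0$ when $R_0<1$.

We can now state the level of vigilance needed for eradication. Let $\mathcal R=\rho(B)>1$ be the reproduction number without vigilance, and define $s_c$ by
$$\frac1{s_c}=\sup_{\Lambda>0}\frac{(\mathcal R-\Lambda)(e^\Lambda-1)}{\Lambda}.$$

**Corollary V.3 (Distribution-free herd immunity).** *Consider all models that satisfy the standing assumption and have $\rho(B)=\mathcal R$ and $s_i=s$ at every node. If $s<s_c$, the disease dies out in all of them from every initial condition. If $s>s_c$, the disease-free equilibrium fails to be globally asymptotically stable in some of them. Moreover, $s_c=1/\mathcal R$ if and only if $\mathcal R\le2$.*

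*Proof.* Here $R_0=s\mathcal R$. By the definitions, $\mathcal R\le R_c(s)/s$ if and only if $s\le s_c$. The infimum defining $R_c$ is attained once $\Lambda=0$ is included by continuity, so $R_c(s)/s$ is strictly decreasing in $s$. Thus $s<s_c$ gives $R_0<R_c(s)$, and Theorem IV.4 applies.

If $s>s_c$, then $R_0>R_c(s)$. When $R_0>1$, the equilibrium is unstable. Otherwise $s<1/2$ and we use Theorem V.1. Its proof also covers $R=1$, since the bound $R<1$ was used only to obtain $u_-<1/b$.

Finally, letting $\Lambda\to0$ shows that $s_c\le1/\mathcal R$. Equality holds exactly when $R_c(1/\mathcal R)=1$, which by Lemma II.3 means $\mathcal R\le2$. ∎

## VI. Numerical values

The tables below give rounded values of the formulas, for a common susceptible fraction $s$. The first compares the bounds on $R_0$ that guarantee global stability.

| Vigilant fraction $1-s$ | 25% | 50% | 60% | 75% | 90% | 99% |
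|---|---|---|---|---|---|---|
| Global condition of [1] | 0.75 | 0.50 | 0.40 | 0.25 | 0.10 | 0.01 |
| Sharp bound $R_c(s)$ | 1 | 1 | 0.970 | 0.805 | 0.456 | 0.075 |

The second compares the vigilant fraction that prevents invasion with the fraction that guarantees eradication.

| $\mathcal R$ | 1.5 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| Classical threshold $1-1/\mathcal R$ | 33.3% | 50% | 66.7% | 75% | 83.3% |
| Distribution-free threshold $1-s_c$ | 33.3% | 50% | 71.4% | 85.1% | 96.7% |

These are worst-case values. The examples that approach them use many states and a nearly fixed delay before reinfection, so a particular disease may need less.

## VII. Conclusions

We have found the largest reproduction number below which a given vigilant fraction guarantees eradication in the mean-field $SI^*V^*$ model, assuming that every state leads back to susceptibility. The bound does not depend on the graph, the number of states or the holding-time distributions. It agrees with the local threshold exactly when at most half of the population is vigilant.

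Sharpness was proved for identical nodes on graphs of constant in-degree. We have not determined the best condition for each fixed heterogeneous matrix $B$, or the behavior at $R_0=R_c(s)$. It would also be useful to know whether a similar bound holds for the exact stochastic process, where the force of infection on a node is correlated with its own history.
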